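# Slope Consistency of the SVM in Binary Choice Models of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when the support vector machine (SVM) consistently estimates the slope of a binary choice model, with no restriction on the number of covariates. Chang, Park and Yan (2026) proved consistency for a fixed number of covariates when the classes are not severely imbalanced. We show that, as long as shrinkage bias vanishes, consistency is equivalent to one explicit condition on the eigenvalues of the covariance matrix. Under mild imbalance the condition involves the penalty. Under severe imbalance it is the same condition with the penalty set to zero, whatever penalty is actually used. In that case no tuning makes the SVM consistent unless the covariates far outnumber the observations, while enough weak covariates make it consistent for every penalty and without class weights.

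## 1 Introduction

The SVM is most attractive in applications with many covariates, often more than there are observations. Its interpretation as an estimator of a binary choice model (BCM), however, rests on asymptotics in which the number $m$ of covariates stays fixed as the sample size $n$ grows. Chang, Park and Yan (2026, Theorem 3.4), henceforth CPY, show that the SVM slope then converges to a positive multiple of the true slope. They require the covariates to have a linear conditional mean given the index, and the classes not to be severely imbalanced. They remove the second requirement by weighting the classes.

In this paper we let $m$ depend on $n$ in any way and obtain a necessary and sufficient condition. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of the covariance matrix, $\tau_n=\sum_{j>n}s_j$, and $\lambda_n$ the penalty. Put $t_n=\lambda_n+\tau_n$ if the imbalance is mild and $t_n=\tau_n$ if it is severe. Our main result states that, when the shrinkage bias at level $t_n$ vanishes, the SVM is slope consistent if and only if
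$$\frac1n\sum_{j\le n}\min\{1,\,ns_j/t_n\}\to0 .$$

This improves the theorem of CPY in three ways. First, their conclusion extends to every $m=o(n)$, with two moments and without their smoothness conditions. Second, we determine exactly how much further it extends. Third, severe imbalance does not in itself cause inconsistency. Its effect is to remove the penalty from the criterion. On the boundary between mild and severe imbalance our answer is only partial.

Several ingredients come from earlier work. The role of the linear conditional mean goes back to Ruud (1983) and Li and Duan (1989), and Li, Artemiou and Li (2011) exploited it for the hinge loss. Koo, Lee, Kim and Park (2008) give the fixed-dimensional limit theory. Rifkin, Pontil and Verri (1999) describe the samples on which the SVM slope is zero. We take the splitting of the spectrum, and the idea that its tail acts as a penalty, from the least squares analyses of Bartlett, Long, Lugosi and Tsigler (2020) and Tsigler and Bartlett (2023).

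The closest high-dimensional results concern the hard-margin SVM. Montanari, Ruan, Sohn and Yan (2019) compute its error for Gaussian covariates when $m/n$ converges. Shamir (2022) and Zhou, Koehler, Sur, Sutherland and Srebro (2022) give sufficient conditions under which it asymptotically minimizes a squared hinge risk. The latter paper also bounds Moreau envelopes of the hinge risk for Gaussian covariates. Our sufficiency proof uses this smoothing mechanism. What is new, to our knowledge, is the exact criterion for the soft-margin estimator. It requires a converse that holds at every penalty, and a limit problem for severe imbalance in which the slope tends to zero while its direction is consistent.

Section 2 describes the estimator and the model. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the Appendix.

As for notation, $[x]_\pm=\max\{\pm x,0\}$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, $P_n$ for the sample mean, and $\|x\|_n=\|x\|/\sqrt n$ for $x\in\mathbb R^n$. "With probability approaching one" is shortened to w.p.a.1.

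## 2 Preliminaries

For each $n$ we observe $n$ independent copies of $(Y,X)\in\{-1,1\}\times\mathbb R^m$, where $m=m_n$.

### 2.1 Support Vector Machine

The SVM estimator $(\hat\alpha,\hat\beta)$ minimizes
$$S_n(\alpha,\beta)=\sum_{i=1}^n\hat w_{Y_i}\big[1-Y_i(\alpha+X_i'\beta)\big]_++\lambda_n\|\beta\|^2 .$$
The penalty $\lambda_n>0$ is nonrandom, and the positive weights satisfy $\hat w_\pm\to_p w_\pm\in(0,\infty)$. The ordinary SVM has unit weights. The class-weighted SVM has $w_+\pi_+=w_-\pi_-$, where $\pi_\pm=\mathbb P\{Y=\pm1\}$.

### 2.2 Binary Choice Model

Let $Y=\operatorname{sgn}(V-U)$ with $V=\alpha_0+X'\beta_0$, and let $X$ have a nonsingular covariance matrix $\Sigma$. The intercept is not penalized, so we may take $\mathbb EX=0$. We normalize $\beta_0'\Sigma\beta_0=1$ and define
$$Z=X'\beta_0,\qquad W=X-\Sigma\beta_0Z,\qquad \|b\|_\Sigma^2=b'\Sigma b .$$

The SVM is *slope consistent* if
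$$\hat\beta'\Sigma\beta_0/\|\hat\beta\|_\Sigma\to_p1,$$
where the ratio is zero if $\hat\beta=0$. The ratio is the correlation between the fitted and true indices at a new observation. For a fixed distribution, the definition says that $\hat\beta/\|\hat\beta\|\to_p\beta_0/\|\beta_0\|$.

**Assumption 1.** There is a random variable $R>0$ such that the law of $(Y,Z,R)$ does not depend on $n$, and the following hold for some constants $c_0,C_0>0$.

(a) $\mathbb E(W\mid Y,Z,R)=0$.

(b) $\pi_\pm>0$. Almost surely, $Z$ has a positive Lebesgue density given $(Y,R)$, and $Y\,\mathbb E(Z\mid Y,R)>0$.

(c) For each fixed event $A$ of positive probability defined by $(Y,Z,R)$, the probability $\mathbb P(A\cap\{W'b>c_0\})$ is bounded away from zero over all $n$ and all $b$ with $\|W'b\|_2=1$.

(d) $\mathbb ER=1$, $\mathbb E(1/R)<\infty$, and $\mathbb E[(X'b)^2/R]\le C_0\|b\|_\Sigma^2$ for all $b$.

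The unobserved scale $R$ accommodates elliptical covariates, and one may take $R=1$ on a first reading. Part (d) is then empty. Part (a) follows from index dependence and the linear conditional mean. The inequality in (b) says that $\operatorname{Cov}(Y,V)>0$. Part (c) is a uniform identification condition.

### 2.3 Class Imbalance

Changing the signs of $Y$ and $\beta_0$ if necessary, suppose that $w_+\pi_+\ge w_-\pi_-$. Define $\bar z\in(-\infty,\infty]$ by $w_+\mathbb P\{Y=1,Z<\bar z\}=w_-\pi_-$, and set
$$\Delta=w_+\mathbb E\,Z1\{Y=1,Z<\bar z\}-w_-\mathbb E\,Z1\{Y=-1\}.$$
We call the imbalance *mild* if $\Delta>0$ and *severe* if $\Delta<0$. With unit weights, $\Delta>0$ is Assumption 3.5 of CPY. Note that
$$\Delta\le w_-\pi_-\{\mathbb E(Z\mid Y=1)-\mathbb E(Z\mid Y=-1)\},$$
with equality for the class-weighted SVM. Hence $\Delta>0$ implies $\operatorname{Cov}(Y,V)>0$. Also, under Assumption 1 the class-weighted SVM always has $\Delta>0$.

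## 3 Asymptotics for SVM Estimator

### 3.1 Asymptotic Framework

The SVM is equivariant under rotations, so we take $\Sigma=\operatorname{diag}(s_1,\dots,s_m)$ with $s_1\ge\dots\ge s_m$. We put $s_j=0$ for $j>m$. Let $\zeta_j\in\mathbb R^n$ have entries $X_{ij}/\sqrt{s_jR_i}$.

**Assumption 2.** (a) For every nonrandom sequence $\omega=\omega_n\in[0,1]^m$, with $|\omega|=\sum_j\omega_j$,
$$\Big\|\sum_j\omega_j\zeta_j\zeta_j'-|\omega|I_n\Big\|=O_p\big(n+\sqrt{n|\omega|}\big).$$
(b) As $k\to\infty$, $\mathbb E\big|k^{-1}\sum_{j\le k}X_j^2/s_j-R\big|\to0$ uniformly over those $n$ with $m_n\ge k$.

**Lemma 3.1.** *Assumptions 1 and 2 hold in each of the following cases.*

*(i) The law of $(Y,X)$ is fixed. In the original coordinates, $X_m$ has a nonzero coefficient and an everywhere positive density given the other covariates. Moreover $0<\mathbb P\{Y=1\mid X\}<1$, the law of $U$ given $X$ depends only on $V$, $\mathbb E(X\mid V)$ is affine, and $\operatorname{Cov}(Y,V)>0$.*

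*(ii) $X=\sqrt R\,G$, where $G\sim N(0,\Sigma)$ with $m$ and $\Sigma$ arbitrary, and $R,G,U$ are independent. The intercept and the laws of $R$ and $U$ are fixed, $\mathbb ER=1$, $\mathbb E(1/R)<\infty$, and the distribution function of $U$ takes values in $(0,1)$.*

*(iii) A Gaussian vector of any dimension, independent of $(X,U)$ and with zero coefficients, is appended to the covariates in (i).*

By (i), our assumptions follow from those in Theorem 3.4 of CPY. Case (ii) includes probit and logit models with Gaussian or finite-variance multivariate $t$ covariates.

The results are expressed through three quantities:
$$\tau_n=\sum_{j>n}s_j,\qquad d_n(t)=\frac1n\sum_{j\le n}\min\Big\{1,\frac{ns_j}t\Big\},\qquad B_n(t)=\min_b\Big\{\|b-\beta_0\|_\Sigma^2+\frac tn\|b\|^2\Big\},$$
with the convention $d_n(0)=1$. The second counts, relative to $n$, the directions that a penalty $t$ leaves free. The third measures shrinkage bias and is at most $t\|\beta_0\|^2/n$. For a fixed distribution, $B_n(\lambda_n)\to0$ is equivalent to the condition $\lambda_n=o(n)$ that CPY maintain.

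### 3.2 Consistency of SVM Estimator

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, let $\Delta\ne0$, and define*
$$t_n=\begin{cases}\lambda_n+\tau_n&\text{if }\Delta>0,\\ \tau_n&\text{if }\Delta<0.\end{cases}$$
*Suppose that $B_n(t_n)\to0$. Then the SVM is slope consistent if and only if $d_n(t_n)\to0$.*

When $\Delta<0$, neither the hypothesis nor the criterion involves $\lambda_n$. The SVM is then consistent for all penalty sequences or for none. If $m\le n$, then $t_n=B_n(t_n)=0$ and it is consistent for none. If $m>n$, then $\tau_n\le ms_n$ gives $d_n(\tau_n)\ge n/m$, so consistency requires $m/n\to\infty$.

The mechanism is as follows. Many weak directions allow each observation to move its own fitted value at a quadratic cost. This rounds the kink of the hinge loss over an interval of length about $\tau_n/\lambda_n$. Under severe imbalance, a larger penalty shortens the interval, but it draws the fitted values toward the kink in the same proportion. After rescaling, the penalty cancels.

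When $\tau_n$ is negligible, Assumption 2 is not needed.

**Theorem 3.3.** *Let Assumption 1 hold and $\Delta>0$. If $\tau_n=o(\lambda_n)$, $B_n(\lambda_n)\to0$ and $d_n(\lambda_n)\to0$, then $\|\hat\beta-c_*\beta_0\|_\Sigma\to_p0$ for a constant $c_*>0$. In particular, this holds whenever $m=o(n)$ and $\lambda_n\|\beta_0\|^2=o(n)$.*

With Lemma 3.1(i), this contains Theorem 3.4 of CPY. It also covers the class-weighted SVM at any degree of imbalance. For the boundary we have the following.

**Proposition 3.4.** *Let Assumptions 1 and 2 hold, $\Delta=0$, and $B_n(\lambda_n+\tau_n)\to0$. Then $d_n(\lambda_n+\tau_n)\to0$ is necessary for slope consistency. It is sufficient if $\lambda_n=O(\tau_n)$.*

### 3.3 Estimation of Intercept

A consistent slope yields an asymptotically optimal classifier in any dimension. Choose $\tilde\alpha$ to minimize the number of errors of $\operatorname{sgn}(\alpha+X'\hat\beta)$ on an independent sample whose size tends to infinity. Conditionally on $\hat\beta$, the Dvoretzky–Kiefer–Wolfowitz inequality shows that $\tilde\alpha$ attains the smallest risk over $\alpha$, up to $o_p(1)$.

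Now put $\hat c=\hat\beta'\Sigma\beta_0$. Since $\|\hat\beta/\hat c-\beta_0\|_\Sigma\to_p0$ and $Z$ has no atoms, the choice $\alpha=\hat c\alpha_0$ attains the risk of $\operatorname{sgn}V$, up to $o_p(1)$. This is the Bayes risk when $\operatorname{med}(U\mid X)=0$.

## 4 Differing Effects of Penalty and Dimension

The first two illustrations take the covariates from Lemma 3.1(ii).

**Factor structure.** Let $m\to\infty$. Suppose that a fixed number of eigenvalues have order $m$, the others are bounded above and away from zero, and $\beta_0$ lies in the span of the leading eigenvectors. Let $\lambda_n=o(nm)$. Then $\|\beta_0\|^2=O(1/m)$ and $\tau_n\asymp[m-n]_+$, so the bias condition holds. Theorem 3.2 gives:

| Imbalance | The SVM is slope consistent if and only if |
|---|---|
| Mild, or class weights used | $\min\{m,n\}=o(m+n+\lambda_n)$ |
| Severe | $m/n\to\infty$ |

Thus a fixed default penalty fails when $m\asymp n$. A penalty much larger than $n$ repairs this under mild imbalance, but not under severe imbalance.

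**Polynomial decay.** Let $m\ge n$, $s_j\asymp j^{-\gamma}$ with $\gamma>1$, $\|\beta_0\|=O(1)$ and $\lambda_n=o(n)$. Then $\tau_n=O(n^{1-\gamma})$. Under mild imbalance, the SVM is consistent exactly when $\lambda_nn^{\gamma-1}\to\infty$. Under severe imbalance it is inconsistent however large $m$ is.

**Irrelevant covariates in place of class weights.** Take any model in Lemma 3.1(i) and fix $\lambda_n=\lambda$. Append $m'$ independent $N(0,1/m')$ covariates, with $m'/n\to\infty$. Then $\tau_n\to1$ and $d_n(\tau_n)\to0$. By Theorem 3.2 and Proposition 3.4, the unweighted SVM is slope consistent for every value of $\Delta$. In particular, its coefficients on the original covariates converge in direction to the true ones.

## 5 Conclusion

When shrinkage bias vanishes, slope consistency of the SVM is decided by the sign of $\Delta$ and by one spectral quantity. The fixed-dimensional theorem and its failure under severe imbalance are both special cases of this criterion. We have not obtained rates of convergence, and we have not settled sufficiency at $\Delta=0$ when $\lambda_n=O(\tau_n)$ fails.

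## Appendix

We drop the subscript on $\lambda_n,\tau_n,t_n$, and put $t=\lambda+\tau$ when $\Delta=0$. Let $\tilde\beta$ attain $B_n(t)$. The bias condition then reads
$$\|\tilde\beta-\beta_0\|_\Sigma\to0,\qquad t\|\tilde\beta\|^2/n\to0. \tag{1}$$

### A Proof of Lemma 3.1

(i) Take $R=1$. The variables $Y$ and $X$ are independent given $V$, and $\mathbb E(X\mid V)$ equals the linear projection $\Sigma\beta_0Z$. This gives 1(a), and 1(b) and 1(d) are immediate.

For 1(c), the variables $W'b$ of unit norm form a compact subset of $L^2$, and each has mean zero. Choose $c_0>0$ below the minimum of $\mathbb E[W'b]_+$ over this set. In the original coordinates, write $W'b=\varphi(X_{-m})+\gamma Z$. The law of $(X_{-m},Y,Z)$ has the same null sets as the product of the laws of $X_{-m}$ and $(Y,Z)$. If $\gamma=0$, then $\mathbb P\{\varphi>c_0\}>0$. If $\gamma\neq0$, then $\mathbb E(\varphi\mid Z)=-\gamma Z$, so $\varphi$ is unbounded above. In both cases $\mathbb P(A\cap\{W'b>c_0\})>0$. This probability is lower semicontinuous in $W'b$, so its minimum is positive.

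The norm in 2(a) is at most $m+\sum_j\|\zeta_j\|^2=O_p(n)$, and 2(b) is empty.

(ii) The vector $W/\sqrt R$ is centered Gaussian and independent of $(Y,Z,R)$, which gives 1(a) and 1(c). Given $R$, the variable $Z$ is centered Gaussian, and $\mathbb P\{Y=1\mid Z,R\}$ is a nondecreasing, nonconstant function of $Z$ with values in $(0,1)$. This gives 1(b). Parts 1(d) and 2(b) are immediate.

For a unit vector $x$, the variables $x'\zeta_j$ are independent standard normal. By Lemma 1 of Laurent and Massart (2000),
$$\mathbb P\Big\{\Big|\sum_j\omega_j\big((x'\zeta_j)^2-1\big)\Big|>2\sqrt{|\omega|u}+2u\Big\}\le2e^{-u}.$$
Take $u=3n$ and apply the union bound over a $1/4$-net of the sphere with at most $9^n$ points. This gives 2(a).

(iii) Take $R=1$. Assumption 2 follows by treating the two blocks separately, and only 1(c) needs an argument. Write $W'b=W_1'b_1+G_0$, where $G_0$ is the independent Gaussian part.

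If $\|W_1'b_1\|_2^2\ge1/2$, then $\mathbb P(A\cap\{W'b>c_0/\sqrt2\})$ is at least half the bound from (i). Otherwise $G_0$ has variance at least $1/2$. By Chebyshev's inequality, $|W_1'b_1|\le\mathbb P(A)^{-1/2}$ on a subset of $A$ of probability at least $\mathbb P(A)/2$. Independence again gives a uniform positive bound. ∎

### B Auxiliary Results

Let $\xi$ be a random vector, and let $\varphi$ be an $M$-Lipschitz function with $\varphi(0)=0$ that may depend on the observation. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|\theta\|\le r}|(P_n-\mathbb E)\varphi(\xi'\theta)|\le4Mr\,(\mathbb E\|\xi\|^2/n)^{1/2}. \tag{2}$$

Put $\sigma_k=\sum_{j>k}s_j$ and $K_k=\sum_{j>k}s_j\zeta_j\zeta_j'$. Both are zero if $k\ge m$. Assumption 2(a) with $\omega_j=1\{j>k\}s_j/s_{k+1}$ yields
$$\|K_k-\sigma_kI_n\|=O_p\big(ns_{k+1}+\sqrt{ns_{k+1}\sigma_k}\big). \tag{3}$$

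The function $g_0=w_+1\{Y=1,Z<\bar z\}+w_-1\{Y=-1\}$ satisfies $\mathbb Eg_0Y=0$ and $\mathbb Eg_0YZ=\Delta$. Define
$$\Psi(a,c)=\mathbb E[Y(a+cZ)]_-,$$
$$\Phi(a,c)=w_+\mathbb E\,1\{Y=1\}[a+cZ]_-+w_-\mathbb E\,1\{Y=-1\}(a+cZ).$$
Let $\Psi_n$ and $\Phi_n$ be the sample versions, with weights $\hat w_\pm$.

**Lemma B.1.** *For some $\iota>0$, we have $\Psi(a,c)\ge\iota\|(a,c)\|$ for all $(a,c)$, and the same holds for $\Psi_n$ w.p.a.1. If $\Delta<0$, these statements also hold for $\Phi$ and $\Phi_n$.*

*Proof.* By homogeneity and the uniform law of large numbers on the unit circle, it suffices to show that $\Psi$ and $\Phi$ are positive away from the origin. For $\Psi$ this follows from Assumption 1(b).

We have $\Phi(a,c)\ge-\mathbb E\,gY(a+cZ)$ whenever $g\in[0,w_+]$ on $\{Y=1\}$ and $g=w_-$ on $\{Y=-1\}$. For $c>0$, take $g=g_0$ to get $\Phi\ge-c\Delta>0$. For $c<0$, take $g=w_-\pi_-/\pi_+$ on $\{Y=1\}$ and use $\mathbb E(Z\mid Y=1)>\mathbb E(Z\mid Y=-1)$. Finally,
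$$\Phi(a,0)=w_-\pi_-[a]_++(w_+\pi_+-w_-\pi_-)[a]_-,$$
and $w_+\pi_+>w_-\pi_-$ because equality would force $\Delta>0$. ∎

Call a class $\mathcal G$ of functions of $(Y,Z,R)$ *small* if, for each $\epsilon>0$, it is covered by finitely many $L^2$ brackets of size $\epsilon$. This holds if the class has an $L^2$ envelope and is pointwise continuous in a parameter ranging over a compact metric space. The argument is that of van der Vaart (1998, Example 19.8). We identify a function with its vector of sample values.

**Lemma B.2.** *Let Assumptions 1 and 2 hold, and let $\mathcal G$ be small. Let $\eta n\le k\le\min\{m,n\}$ for a fixed $\eta>0$, and put $\Xi=(\zeta_1,\dots,\zeta_k)$. Then, uniformly in $x\in\mathbb R^n$,*
$$\frac{\|\Xi'x\|}{\sqrt{nk}}\ge\|x\|_n-O_p(1)\inf_{g\in\mathcal G}\|x-g\|_n-o_p(1).$$

*Proof.* Assumption 2(a) gives $\|\Xi\|^2=O_p(n)$. Hence $x\mapsto\|\Xi'x\|/\sqrt{nk}-\|x\|_n$ is $O_p(1)$-Lipschitz for $\|\cdot\|_n$. For each $\epsilon>0$, finitely many fixed functions of the form $\sqrt R\,\varphi$, with $\varphi$ bounded, form an $\epsilon$-net of $\mathcal G$ in $\|\cdot\|_n$ w.p.a.1. It therefore suffices to treat one $g=\sqrt R\,\varphi$ with $|\varphi|\le C$.

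Then $\Xi'g=\sum_iA_i$, where $A_i=\varphi_i\,(X_{ij}/\sqrt{s_j})_{j\le k}$. By Assumption 2(b),
$$\frac1{nk}\sum_i\|A_i\|^2=\|g\|_n^2+o_p(1).$$
Let $\mu=\mathbb EA_1$ and $\Omega=\mathbb EA_1A_1'$, so that $\|\mu\|\le C$ and $\|\Omega\|\le C^2$. The sum $\sum_{i\ne l}A_i'A_l$ has nonnegative mean. Its variance is at most
$$4n^3\mu'\Omega\mu+2n^2\operatorname{tr}\Omega^2=O(n^3).$$
Since $n^{3/2}=o(nk)$, we obtain $\|\Xi'g\|^2/(nk)\ge\|g\|_n^2-o_p(1)$. ∎

### C Proofs of Sufficiency

We prove Theorem 3.3 together with the sufficiency parts of Theorem 3.2 and Proposition 3.4. Convergence of $B_n(t)$ and $d_n(t)$ to zero is unaffected when $t$ is replaced by a sequence of the same order.

**Step 1: rescaling.** Let $\varepsilon_n=\tau/(2\lambda)$. It suffices to consider subsequences along which $\varepsilon_n\to\varepsilon\in[0,\infty]$. Up to a positive factor and an additive constant, $S_n$ equals
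$$F_n(a,b)=P_n\ell_n(Y,a+X'b)+\frac p{2n}\|b\|^2,$$
with the following specifications. We also define constants $\kappa,h$ and sets $I_\pm$ for later use.

- *Case I: $\varepsilon<\infty$, and either $\varepsilon>0$ or $\Delta>0$.* Take $(a,b)=(\alpha,\beta)$, $p=2\lambda$ and $\ell_n(y,f)=\hat w_y[1-yf]_+$. Put $\kappa=\varepsilon$, $h=1$ and $I_y=[0,w_y]$.
- *Case II: $\varepsilon=\infty$.* Take $(a,b)=(\alpha,\beta)$, $p=\tau$ and $\ell_n(y,f)=\varepsilon_n\hat w_y[1-yf]_+$. Put $\kappa=h=1$ and $I_y=[0,\infty)$.
- *Case III: $\varepsilon=0$ and $\Delta<0$.* Here $\tau>0$ eventually, because $d_n(\tau)\to0$. Take $(\alpha,\beta)=(1+\varepsilon_na,\varepsilon_nb)$, $p=\tau$, and
$$\ell_n(1,f)=\hat w_+[-f]_+,\qquad \ell_n(-1,f)=\hat w_-\max\{f,-2/\varepsilon_n\}.$$
Put $\kappa=1$, $h=0$, $I_+=[0,w_+]$ and $I_-=\{w_-\}$.

In each case $p\asymp t$ and $\tau/p\to\kappa$. Proposition 3.4 involves only Cases I and II with $\kappa>0$. Theorem 3.3 is Case I with $\kappa=0$, for which we will not use Assumption 2.

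Take $k=\lceil n\sqrt{d_n(t)}\rceil$. Eventually $k<n$, and then $(k+1)\min\{1,ns_{k+1}/t\}\le nd_n(t)$. Consequently
$$k=o(n),\qquad ns_{k+1}=o(p),\qquad\sigma_k/p\to\kappa. \tag{4}$$
Write $X=H+T$, where $H$ keeps the coordinates $j\le k$ and $T$ keeps the rest. If $\kappa>0$, then (3) and (4) give $\|K_k/p-\kappa I_n\|\to_p0$.

**Step 2: the limit problem.** Define
$$L(f)=\sup_{u\in I_Y}\{u(h-Yf)-\kappa Ru^2/2\},\qquad\Lambda(a,c)=\mathbb EL(a+cZ).$$
We claim that $\Lambda$ has a unique minimizer $(a_*,c_*)$ and that $c_*>0$.

The function $\Lambda$ is convex, and it is finite by Assumption 1(d). Up to a constant, it is bounded below by $\min\{w_+,w_-\}\Psi$ in Cases I and II, and by $\Phi$ in Case III. Lemma B.1 shows that it is coercive. Let $\Lambda_*$ be its minimum.

Suppose $\kappa>0$. The maximizer $u(f)$ in $L(f)$ is the projection of $(h-Yf)/(\kappa R)$ on $I_Y$, and $L'(f)=-Yu(f)$. Thus $\Lambda$ is differentiable. If $a_0$ minimizes $\Lambda(\cdot,0)$, then $\partial_a\Lambda(a_0,0)=0$ and
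$$\partial_c\Lambda(a_0,0)=-\mathbb E\big[u(a_0)\,Y\,\mathbb E(Z\mid Y,R)\big]<0 .$$
Indeed, $u(a_0)$ is a nonnegative function of $(Y,R)$ that is positive on at least one class. By convexity, every minimizer has $c>0$.

Suppose $\kappa=0$, so that $\Delta>0$. For $c\le0$,
$$\Lambda(a,c)\ge\mathbb E\,g_0\{1-Y(a+cZ)\}=2w_-\pi_--c\Delta\ge\Lambda(1,0).$$
The right derivative of $c\mapsto\Lambda(1-cz,c)$ at zero is
$$w_+\mathbb E\,1\{Y=1\}[z-Z]_++w_-\mathbb E\,1\{Y=-1\}(Z-z).$$
This tends to $-\Delta$ as $z\uparrow\bar z$, whether or not $\bar z$ is finite. Again every minimizer has $c>0$.

Fix a minimizer $f_*=a_*+c_*Z$, and let $u_*$ attain $L(f_*)$. When $\kappa=0$, we have $u_*=w_Y1\{Yf_*<1\}$, and $\Lambda$ is differentiable at $(a_*,c_*)$ because $Z$ has no atoms. In all cases $\mathbb ERu_*^2<\infty$, $\mathbb Eu_*(1+|Z|)<\infty$, and
$$\mathbb Eu_*Y=\mathbb Eu_*YZ=0. \tag{5}$$

If $f^\circ$ is another minimizer, then $L(f^\circ)\ge u_*(h-Yf^\circ)-\kappa Ru_*^2/2$, and both sides have mean $\Lambda_*$ by (5). So $u_*$ also attains $L(f^\circ)$. When $\kappa=0$, this forces the two lines to reach $1$ and $-1$ at the same values of $Z$. When $\kappa>0$, it forces them to agree on $\{Y=1,\ 0<h-f_*<\kappa Rw_+\}$, which has positive probability. Either way $f^\circ=f_*$.

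**Step 3: separation uniform in dimension.** For $M\ge\max\{w_+,w_-\}$, define $L^M$ as $L$ with $I_Y$ replaced by $I_Y\cap[0,M]$. It is convex and $M$-Lipschitz, and it increases to $L$. We claim that for each $\eta>0$ there are $M$ and $\iota>0$ such that
$$\mathbb EL^M(f_*+D)\ge\Lambda_*+\iota \tag{6}$$
for all $n$ and all affine functions $D$ of $X$ with $\|D\|_2=\eta$.

Write $D=a+cZ+W'b$, so that $\eta^2=a^2+c^2+\|W'b\|_2^2$. For small $u_0>0$, the event
$$A=\{Y=1,\ h-c_0\eta/8<f_*<h,\ u_*>u_0\}$$
has positive probability, and $Z$ is bounded on it. Choose $\eta_1\in(0,\eta/2]$ so that $|a+cZ|\le c_0\eta/8$ on $A$ whenever $\|(a,c)\|\le\eta_1$.

If $\|(a,c)\|\ge\eta_1$, Assumption 1(a) and Jensen's inequality give $\mathbb EL^M(f_*+D)\ge\mathbb EL^M(f_*+a+cZ)$. By Dini's theorem, the right side converges to $\Lambda(a_*+a,c_*+c)$ uniformly on $\eta_1\le\|(a,c)\|\le\eta$. Step 2 then gives (6) for all large $M$.

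If $\|(a,c)\|<\eta_1$, then $\|W'b\|_2\ge\eta/2$. Let $u_M=\min\{u_*,M\}$. Use $u=u_M$ in the supremum, or $u=0$ when $Y=1$ and $f>h$. This gives
$$L^M(f)\ge u_M(h-Yf)-\kappa Ru_M^2/2+1\{Y=1\}\,u_M[f-h]_+ .$$
Put $f=f_*+D$. By Assumption 1(a), (5) and dominated convergence, the mean of the first two terms tends to $\Lambda_*$ as $M\to\infty$, uniformly in $n$ and $D$. On $A\cap\{W'b>c_0\|W'b\|_2\}$, the last term is at least $u_0c_0\eta/4$ once $M\ge u_0$. Assumption 1(c) completes the proof of (6).

**Step 4: a lower bound for $F_n$.** Fix $M$ and let $f_i=a+H_i'b$. Take any $u_i\in I_{Y_i}\cap[0,M]$, and put
$$\hat u_i=u_i\hat w_{Y_i}/w_{Y_i},\qquad\Gamma=\sum_i\hat u_iY_iT_i .$$
In all three cases, for large $n$, we have $\ell_n(Y_i,f)\ge\hat u_i(h-Y_if)$ for every $f$. Hence
$$F_n(a,b)\ge P_n\hat u(h-Yf)-\frac{\Gamma'b}n+\frac p{2n}\|b\|^2\ge P_n\hat u(h-Yf)-\frac{\|\Gamma\|^2}{2np}. \tag{7}$$

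Uniformly over these $u_i$,
$$\|\Gamma\|^2/(np)\le\kappa P_nRu^2+o_p(1). \tag{8}$$
For $\kappa>0$, this follows from $\|\Gamma\|^2=x'K_kx$ with $x_i=\sqrt{R_i}\,\hat u_iY_i$. For $\kappa=0$, we have $\|\Gamma\|\le2Mn\sup_{\|\theta\|\le1}P_n|T'\theta|$ w.p.a.1. By (2) and (4), the supremum has mean at most $\sqrt{s_{k+1}}+4\sqrt{\sigma_k/n}=o(\sqrt{p/n})$.

Choosing $u_i$ to attain $L^M(f_i)$, we obtain, uniformly in $(a,b)$,
$$F_n(a,b)\ge P_nL^M(a+H'b)-o_p(1)\big(1+P_n|a+H'b|\big). \tag{9}$$

**Step 5: a comparison point.** We construct $b^\circ$ with $H'b^\circ=c_*H'\tilde\beta$ and $F_n(a_*,b^\circ)\to_p\Lambda_*$. If $\kappa=0$, take $b^\circ=c_*\tilde\beta$ and use (1).

If $\kappa>0$, put
$$x_i=\kappa\sqrt{R_i}\,u_{*i}Y_i+c_*(Z_i-X_i'\tilde\beta)/\sqrt{R_i},\qquad b_j^\circ=c_*\tilde\beta_j+1\{j>k\}\sqrt{s_j}\,\zeta_j'K_k^{-1}x .$$
Then $a_*+X_i'b^\circ=f_{*i}+\kappa R_iu_{*i}Y_i$ exactly, and $\|b^\circ-c_*\tilde\beta\|^2=x'K_k^{-1}x$. By (1) and Assumption 1(d),
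$$\frac p{2n}\|b^\circ\|^2\to_p\frac\kappa2\,\mathbb ERu_*^2 .$$

Let $r_*=h-Yf_*-\kappa Ru_*$. Optimality of $u_*$ means that $\sup_{u\in I_Y}ur_*=u_*r_*$. The loss at the constructed fitted value is therefore as follows.

- In Case I, and for $Y=1$ in Case III, it is $(\hat w_Y/w_Y)u_*r_*$.
- In Case II, we have $r_*\le0$, and it is $0=u_*r_*$.
- For $Y=-1$ in Case III, it is $\hat w_-\max\{r_*,-2/\varepsilon_n\}$, and $u_*=w_-$.

In every case the average loss tends to $\mathbb Eu_*r_*$. Adding the limit of the penalty gives $\Lambda_*$.

**Step 6: conclusion.** Let $D(a,b)=a-a_*+H'(b-c_*\tilde\beta)$. Then
$$a+H'b=f_*+D(a,b)+c_*(H'\tilde\beta-Z).$$
By (1) and (4),
$$\|H'\tilde\beta-Z\|_2\le\|\tilde\beta-\beta_0\|_\Sigma+\sqrt{s_{k+1}}\,\|\tilde\beta\|\to0 .$$
The functions $D(a,b)$ lie in the span of at most $k+1=o(n)$ orthonormal variables. So (2), (6) and (9) give, for each $\eta>0$,
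$$\inf\{F_n(a,b):\|D(a,b)\|_2=\eta\}\ge\Lambda_*+\iota-o_p(1).$$
Since $D(a_*,b^\circ)=0$ and $F_n$ is convex, its minimizer $(\hat a,\hat b)$ satisfies $\|D(\hat a,\hat b)\|_2\to_p0$.

Now take $u_i=w_{Y_i}$ in the first inequality of (7). With (8) and $F_n(\hat a,\hat b)\le F_n(a_*,b^\circ)$, it shows that $p\|\hat b\|^2/n=O_p(1)$. Therefore
$$\|\hat b-c_*\beta_0\|_\Sigma\le\|D(\hat a,\hat b)\|_2+c_*\|H'\tilde\beta-Z\|_2+\sqrt{s_{k+1}}\,\|\hat b\|\to_p0 .$$
As $\hat\beta$ is a positive multiple of $\hat b$, and equals $\hat b$ in Case I, the assertions follow. For the last statement of Theorem 3.3, note that $m\le n$ gives $\tau=0$ and $d_n(\lambda)\le m/n$. ∎

### D Proofs of Necessity

Suppose that the SVM is slope consistent but $d_n(t)\ge2\eta>0$ along a subsequence. We pass to further subsequences without comment.

Let $\hat c=\hat\beta'\Sigma\beta_0$, which is positive w.p.a.1. Put $b=\hat\beta/\hat c$ and $\delta=b-\tilde\beta$. Consistency and (1) give $\|\delta\|_\Sigma\to_p0$.

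The optimality conditions for $S_n$ give $q_i\in[0,\hat w_{Y_i}]$ with $2\lambda\hat\beta=\sum_iq_iY_iX_i$. Here $q_i=\hat w_{Y_i}$ if $Y_i(\hat\alpha+X_i'\hat\beta)<1$, and $q_i=0$ if this quantity exceeds $1$. Define
$$v_i=\frac{\sqrt{R_i}\,q_iY_i}{2\lambda\hat c},\qquad\nu=\|v\|_n .$$
Then $b_j=\sqrt{s_j}\,\zeta_j'v$. For every $k\le m$, it follows that
$$s_k^2\sum_{j\le k}(\zeta_j'v)^2\le2s_k\|\tilde\beta\|^2+2\|\delta\|_\Sigma^2. \tag{10}$$

If $t>0$, take $k=\lceil\eta n\rceil$. Since $d_n(t)\le\eta+ns_k/t$, we have $ns_k\ge\eta t$, and in particular $k\le m$. With $\Xi=(\zeta_1,\dots,\zeta_k)$, (1) and (10) yield
$$t\,\|\Xi'v\|=o_p(n). \tag{11}$$

**Step 1: the fitted values of a consistent SVM.** Choose nonrandom integers $N\ge2n$ such that $N/n\to\infty$ and $(N/n)\|\delta\|_\Sigma^2\to_p0$. Put $\chi=\sigma_N\nu$. We claim that
$$X_i'b=Z_i+\sqrt{R_i}\,(\sigma_Nv_i+e_i),\qquad\|e\|_n=o_p(1)(1+\chi). \tag{12}$$
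The identity holds with
$$e=\Big(\frac{X_i'\tilde\beta-Z_i}{\sqrt{R_i}}\Big)_{i\le n}+\sum_{j\le\min\{N,m\}}\sqrt{s_j}\,\delta_j\zeta_j-\sum_{j>N}\sqrt{s_j}\,\tilde\beta_j\zeta_j+(K_N-\sigma_NI_n)v .$$
The first term is $o_p(1)$ in $\|\cdot\|_n$ by Assumption 1(d). The second has squared norm $O_p(N/n)\|\delta\|_\Sigma^2=o_p(1)$ by Assumption 2(a). The last two vanish if $m\le N$.

Suppose $m>N$. Since $ns_N\le\tau\le t$, (3) gives $\|K_N\|=O_p(t)$. The third term therefore has squared norm $O_p(t\|\tilde\beta\|^2/n)=o_p(1)$.

By Assumption 2(a), the smallest eigenvalue of $\sum_{j\le N}\zeta_j\zeta_j'$ is at least $N/2$ w.p.a.1. Inequality (10), applied with $N$ in place of $k$, then gives
$$(ns_N\nu)^2\le\frac{4n}N\big(t\|\tilde\beta\|^2/n+\|\delta\|_\Sigma^2\big)\to_p0 .$$
By (3), the fourth term has norm $O_p(1)\{ns_N\nu+\sqrt{ns_N\nu\,\chi}\}=o_p(1)(1+\chi)$. This proves (12).

**Step 2: $\chi\to_p0$.** This is trivial if $t=0$. Otherwise suppose that $\mathbb P\{\chi>\epsilon\}\ge\epsilon$ for some $\epsilon>0$, and work on the event $\{\chi>\epsilon\}$. Put
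$$\gamma=\frac1\chi,\qquad\theta_y=\frac{1-y\hat\alpha}{\hat c\chi},\qquad C_y=\frac{\hat w_y}{2\lambda\hat c\nu},\qquad x_i=\frac{|v_i|}\nu .$$
By (12),
$$\frac{1-Y_i(\hat\alpha+X_i'\hat\beta)}{\hat c\chi\sqrt{R_i}}=\frac{\theta_{Y_i}-\gamma Y_iZ_i}{\sqrt{R_i}}-\frac{Y_ie_i}\chi-x_i .$$
The conditions on $q_i$ therefore say that $x_i$ is the projection of
$$(\theta_{Y_i}-\gamma Y_iZ_i)/\sqrt{R_i}-Y_ie_i/\chi$$
on $[0,C_{Y_i}\sqrt{R_i}]$. Projection is a contraction, so $\|v/\nu-g\|_n=o_p(1)$, where
$$g(y,z,r)=y\min\big\{[\theta_y-\gamma yz]_+/\sqrt r,\ C_y\sqrt r\big\}.$$

Choose a constant $J$ so large that, for both values of $y$,
$$\mathbb E\,1\{Y=y\}\min\big\{[J-|Z|/\epsilon]_+^2/R,\ J^2R\big\}>4 .$$
Since $\|g\|_n=1+o_p(1)$, we must have $\min\{\theta_y,C_y\}\le J$ for both $y$, outside an event of vanishing probability.

The parameters $\gamma\in[0,1/\epsilon]$, $\theta_y\in[-\infty,\infty]$ and $C_y\in[0,\infty]$ that obey this restriction form a compact set, on which $g$ is pointwise continuous. The resulting class has the $L^2$ envelope $(J+|z|/\epsilon)/\sqrt r+J\sqrt r$, so it is small. Lemma B.2 gives
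$$\|\Xi'v\|\ge(1-o_p(1))\,\nu\sqrt{nk}.$$
By (11), $t\nu=o_p(1)$ on the event. This contradicts $\epsilon<\chi\le t\nu$.

Thus $\chi\to_p0$. By (12) and the Cauchy–Schwarz inequality,
$$P_n|X'b-Z|\to_p0. \tag{13}$$

**Step 3: the case $\Delta<0$.** Let $D_i=\hat\alpha-1+X_i'\hat\beta$. Using $[2+D_i]_+-2\ge D_i$ and (13),
$$0\ge S_n(\hat\alpha,\hat\beta)-S_n(1,0)\ge\hat w_+\sum_{Y_i=1}[D_i]_-+\hat w_-\sum_{Y_i=-1}D_i\ge n\hat c\Big\{\Phi_n\Big(\frac{\hat\alpha-1}{\hat c},1\Big)-o_p(1)\Big\}.$$
By Lemma B.1 the right side is positive w.p.a.1, a contradiction.

**Step 4: the case $\Delta\ge0$.** Now $t\ge\lambda>0$. By (13),
$$O_p(n)=S_n(0,0)\ge S_n(\hat\alpha,\hat\beta)\ge n\hat c\,\min\{\hat w_+,\hat w_-\}\{\Psi_n(\hat\alpha/\hat c,1)-o_p(1)\}.$$
Lemma B.1 gives $\hat c=O_p(1)$.

Redefine $\theta_y=(1-y\hat\alpha)/\hat c$. Then $q_i=\hat w_{Y_i}1\{Y_iZ_i<\theta_{Y_i}\}$ unless $|Y_iZ_i-\theta_{Y_i}|\le|X_i'b-Z_i|$. There are $o_p(n)$ such exceptions, by (13), the Glivenko–Cantelli theorem and the continuity of the law of $Z$. Since $R$ is integrable,
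$$\|2\lambda\hat c\,v-g\|_n\to_p0,\qquad g(y,z,r)=w_y\,y\sqrt r\,1\{yz<\theta_y\}.$$

These threshold functions form a small class, as one sees by bracketing each threshold between points of a finite grid. Also $\theta_++\theta_-=2/\hat c>0$, so at least one threshold is positive. Hence
$$\|g\|_n^2\ge\min_y w_y^2\,P_nR1\{Y=y,\ yZ<0\},$$
and the right side has a positive limit. By Lemma B.2, $\lambda\hat c\,\|\Xi'v\|/n$ is bounded away from zero w.p.a.1. Since $\lambda\le t$ and $\hat c=O_p(1)$, this contradicts (11).

This completes the proofs of Theorem 3.2 and Proposition 3.4. ∎
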